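# Classes of credal sets closed under conditioning and combination

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise probability; Desirable gambles; Pairwise comparisons; Conditioning; Power means; Metric entropy

## Abstract

This paper studies the classes of credal sets on finite spaces that contain the precise probabilities and are closed under relabelling, conditioning by regular extension, and the combination of conditional and unconditional information. Bounds on probability ratios form such a class, and we prove that it is the largest one with a compact representation. For fixed $n\geq3$, describing a member on $n$ outcomes to accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ bits if all the members are given by ratio bounds. Otherwise it takes $\Theta(\varepsilon^{-(n-2)/2})$ bits, the same order as for arbitrary credal sets. The proof rests on a classification. Apart from the smallest class, every class that is also closed under limits has an interval of power mean exponents that determines its members on three outcomes. The interval determines the whole class exactly when it is unbounded or a single point. For classes of polytopes, there are exactly five possibilities for the members with positive lower probabilities.

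## 1. Introduction

General imprecise probabilities [1] are costly to store and to compute with, so applications rely on restricted families such as probability intervals [2] or distortion models [3]. A restricted family is most useful when reasoning does not lead out of it. Moral [4] studied the family generated by pairwise gambles $I_x-bI_y$, whose credal sets are given by bounds on the ratios $P(x)/P(y)$. On a finite space it is represented by a matrix, and it is closed under conditioning. The combination of conditional and unconditional information was left in [4] as future work.

Ratio bounds are closed under that combination too, because a ratio does not depend on the conditioning event. This paper asks which other families have both properties. We call a family of credal sets on finite spaces a *calculus* if it has them, contains the precise probabilities, and is invariant under relabelling. No parametric form is assumed. There are three main results.

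- **Size (Theorem 3).** If a calculus has a single member that is not pairwise, then on every space with at least three outcomes its metric entropy has the same order as that of all credal sets. Also, no calculus goes beyond pairwise comparisons while using only gambles with a bounded number of non-zero values.
- **Structure (Theorems 1 and 2).** Consider a calculus that is closed under limits and is not the smallest one. The exponents $r$ such that all its members are stable under the power mean of order $r$ form a closed interval containing 1, and every such interval occurs. The interval determines the members on three outcomes. If it is unbounded or a point, it determines the calculus. Every other interval belongs to continuum many calculi.
- **Finite assessments (Theorem 4).** In a calculus of polytopes, the members with positive lower probabilities form one of exactly five classes. The three intermediate ones are generated by the constant odds ratio, linear-vacuous and pari-mutuel models.

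Closure under conditioning has mostly been examined one family at a time [3–5]. The closest characterization that we know is Wasserman's [6], which singles out the density ratio neighbourhoods [7] of a probability by their invariance under updating and marginalization. It does not involve the combination of information.

Describing a closed class of relations by the operations that preserve it is a standard method in universal algebra [8]. The description of polyhedra that are stable under maxima or minima is also known [9,10]. Meyer [11] classified the classes of convex sets that are closed under intersections and under affine images and preimages. In that setting variables can be added freely. Here they cannot, and the problem is to find how much of addition can be recovered from a given credal set. Power means are familiar pooling rules [12], and our exponents are analogous to the convexity and concavity indices of a Banach lattice [13].

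Section 2 fixes the notation and Section 3 introduces calculi. Section 4 contains the classification and Section 5 the result on size. Section 6 treats finite assessments and distortion models, and Section 7 concludes.

## 2. Basic concepts and notation

All sets of outcomes are finite and non-empty. A gamble on $X$ is a vector $g\in\mathbb R^X$, and $I_H$ is the indicator of $H\subseteq X$. Functions of real numbers are applied to vectors coordinatewise. A vector is *positive* if all its coordinates are.

A *model* on $X$ is a closed convex cone $K\subseteq\mathbb R_+^X$. Its credal set consists of its elements with sum 1, and its almost desirable gambles form the dual cone $K^*$ (see [1,14]). The *null* model $\{0\}$ represents sure loss, a ray is a *precise* model, and $\mathbb R_+^X$ is *vacuous*. A set of gambles $G$ *determines* the model
$$\{w\geq0: g\cdot w\geq0\ \ \forall g\in G\}.$$
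A model is *polyhedral* if a finite set determines it.

A gamble is *single-gain* if it has at most one positive coordinate, *single-loss* if it has at most one negative coordinate, and *pairwise* if it is both. The same names are used for the models determined by such gambles. The non-null pairwise models are those given by the pairwise specifications of [4].

The *support* of $K$ is the set of $x$ such that $w_x>0$ for some $w\in K$. A model is *solid* if it has non-empty interior. For $R\geq1$, let
$$B_R=\{w\geq0:w_x\leq Rw_y\ \ \forall x,y\}.$$
A non-null model is *positive* if it is contained in some $B_R$, that is, if every outcome has positive lower probability.

We use two operations.

- The *conditioning* $K|H$ is the closure of $\{w|_H:w\in K\}$. This is regular extension. Its almost desirable gambles are the $g$ with $gI_H\in K^*$.
- The *combination* of $K_1$ on $X_1$ and $K_2$ on $X_2$ is the model on $X_1\cup X_2$ given by
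$$K_1\wedge K_2=\{w:w|_{X_1}\in K_1,\ w|_{X_2}\in K_2\}.$$
Here $K_i$ is read as information conditional on the event $X_i$. The combination is determined by the gambles of both models, each called off outside its event. If $X_1=X_2$, it is the intersection.

For $0<\delta<1$, the discounting of [4] takes the form
$$K^\delta=\{w:(1-\delta)w'\leq w\leq w'\text{ for some }w'\in K\}.$$
We have $\bigcap_\delta K^\delta=K$, and $K^\delta$ is solid when $K$ has full support.

Convergence of non-null models means convergence of their credal sets in the Hausdorff distance. If $K$ has full support, its positive vectors are dense in it, so $K\cap B_R\to K$ as $R\to\infty$.

## 3. Calculi

### 3.1. Definition and the smallest calculus

A *calculus* is a class $\mathcal C$ of models satisfying the following conditions:

- C1. It contains every precise model.
- C2. It is invariant under bijections between sets of outcomes.
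- C3. If $K\in\mathcal C$, then $K|H\in\mathcal C$ for every non-empty event $H$.
- C4. If $K_1,K_2\in\mathcal C$, then $K_1\wedge K_2\in\mathcal C$.

It is *closed* if it also contains the limits of its members.

An equation $w_x=cw_y$, with $x\neq y$ and $c\geq0$, is a precise model on two outcomes. Hence a calculus is closed under identifying variables, adding outcomes of probability zero, and *rescaling* the coordinates by positive constants. Rescaling is Bayes' rule with a positive likelihood. We will build members of $\mathcal C$ by imposing finitely many conditions from $\mathcal C$ on some variables, and then eliminating the auxiliary variables by C3.

Let $\mathcal B$ be the class of models defined by equations $w_x=cw_y$ and $w_x=0$. The support of such a model splits into blocks, with a precise probability inside each block and no relation between blocks. This class is a closed calculus, and every calculus contains it.

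**Lemma 1.** *A calculus $\mathcal C\neq\mathcal B$ contains every positive pairwise model. In particular, it is closed under discounting.*

**Proof.** Take $K\in\mathcal C\setminus\mathcal B$ on a set $X$ of minimum size, so that $|X|\geq2$. No equation $w_x=cw_y$ with $x\ne y$ and $c\geq0$ holds on $K$. Otherwise $K$ would be the combination of that equation with $K|(X\setminus\{x\})\in\mathcal B$. Therefore the conditionings of $K$ to proper subsets, which lie in $\mathcal B$, are vacuous.

Suppose that $g\neq0$ and $g\cdot w=0$ on $K$. If $g_x>0$, then $\sum_{y\neq x}g_yw_y\leq0$ on a vacuous model, so $g_y\leq0$ for all $y\neq x$. The same applies to $-g$. Thus $g$ is pairwise and gives an excluded equation. So $K$ is solid.

As $K$ is not vacuous, there are an interior point $b$ and an outcome $x$ such that changing $b_x$ to some other positive value leaves the interior. Consider
$$\{(s,t):(tb_x,\,sb|_{X\setminus\{x\}})\in K\}\in\mathcal C.$$
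This model contains a neighbourhood of $(1,1)$. It is not vacuous, since an open segment from $b$ to a point of $K$ stays in the interior. Its intersection with its mirror image is therefore $B_\rho$ on two outcomes, with $1<\rho<\infty$.

Chains of this condition give $B_{\rho^k}$ for every $k$. Intersecting two rescalings of $B_{\rho^k}$, for large $k$, gives any condition $\alpha s\leq t\leq\beta s$ with $0<\alpha\leq\beta<\infty$. Positive pairwise models and discounting are defined by conditions of this form. $\square$

### 3.2. Limits

By compactness, a closed calculus is closed under arbitrary intersections. By Lemma 1, a closed calculus other than $\mathcal B$ contains all pairwise models.

If $K$ is non-null and has support $S$, we call the models $(K|S)^\delta$ its *solid approximations*. They belong to every calculus other than $\mathcal B$ that contains $K$. Conversely, a closed calculus that contains all of them contains $K$.

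**Lemma 2.** *Let $\mathcal C\neq\mathcal B$ be a closed calculus and let $K$ have full support. Suppose that, for every $R$ and every positive $z\notin K$, some member of $\mathcal C$ contains $K\cap B_R$ and omits $z$. Then $K\in\mathcal C$.*

**Proof.** For fixed $R$, the intersection of these members with $B_R$ is $K\cap B_R$. Let $R\to\infty$. $\square$

Write $\overline{\mathcal C}$ for $\mathcal C$ together with the limits of its members. Conditioning and combination are not continuous, so the next statement needs a proof.

**Lemma 3.** *If $\mathcal C\neq\mathcal B$ is a calculus, then $\overline{\mathcal C}$ is a closed calculus. Each of its non-null members is a limit of positive members of $\mathcal C$.*

**Proof.** A member $K$ of $\mathcal C$ with support $S\ni x_0$ is approximated by $(K|S)\cap B_R$, combined with $w_z=\varepsilon w_{x_0}$ for $z\notin S$. This proves the second claim.

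The class $\overline{\mathcal C}$ satisfies C1 and C2, and it is closed under limits and under extension by zeros. For C3 and C4, it suffices to show that it contains every non-null $(K_1\wedge K_2)|H$ with $K_1,K_2\in\overline{\mathcal C}$.

Let $S\ni x_0$ be the support of $K_1\wedge K_2$, and put $J=(K_1\wedge K_2)|S$. Fix $R$ such that $J\cap B_R$ is non-null. For each $i$ with $X_i\cap S\neq\emptyset$, take positive members $K_i^m\to K_i$ of $\mathcal C$. For $0<\delta<1$, let $J_{m,\delta}$ consist of the vectors $w\in B_R$ on $S$ for which there are $w^i\in K_i^m$ with
$$|w^i_x-w_x|\leq\delta w_x\quad(x\in X_i\cap S),\qquad w^i_z\leq\delta w_{x_0}\quad(z\in X_i\setminus S).$$
Since $K_i^m$ is positive, these conditions imply $w_z^i\geq cw_{x_0}$ for some $c\in(0,\delta)$. So all the conditions on two variables can be written as positive pairwise models, and $J_{m,\delta}\in\mathcal C$.

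For fixed $\delta$ and large $m$, the model $J_{m,\delta}$ contains $J\cap B_R$. As $\delta\to0$ and $m\to\infty$, every limit of its elements lies in $J\cap B_R$. Hence $J\cap B_R$ is a limit of members of $\mathcal C$ contained in $B_R$. Conditioning is continuous on such models, so $(J\cap B_R)|(S\cap H)\in\overline{\mathcal C}$. As $R\to\infty$, these models increase to a dense subset of $J|(S\cap H)$, whose extension by zeros is $(K_1\wedge K_2)|H$. $\square$

### 3.3. Stability under power means

Let $f:\mathbb R_+^2\to\mathbb R_+$ be continuous, non-decreasing and positively homogeneous. A model $K$ is *$f$-stable* if $f(w,w')\in K$ for all $w,w'\in K$. It follows directly from the definitions that the $f$-stable models form a closed calculus containing all pairwise models.

For real $r$ and $a>0$, put $\varphi_r(a)=(a^r-1)/r$, with $\varphi_0=\log$. This function is increasing, and its inverse satisfies
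$$\psi_r(t)=1+t+\tfrac12(1-r)t^2+O(t^3).\tag{1}$$
The power mean with a probability vector $\mu$ as weights is $M_r^\mu(w)=\psi_r(\mu\cdot\varphi_r(w))$, extended by continuity to $w\geq0$. For $r=\infty$ and $r=-\infty$, it is the maximum and the minimum over the support of $\mu$. It is continuous and non-decreasing in $r$.

We write $m_r(a,b)$ for the mean with weights $(1/2,1/2)$, and *$r$-stable* for $m_r$-stable. Every model is 1-stable. For finite $r$, a model with full support is $r$-stable exactly when $\varphi_r$ maps its positive vectors onto a convex set.

We use Minkowski's inequality in Jessen's form [15, Theorem 26]: for $-\infty\leq s\leq r\leq\infty$,
$$m_r\big(m_s(a,b),m_s(c,d)\big)\leq m_s\big(m_r(a,c),m_r(b,d)\big).\tag{2}$$

**Example 1.** On three outcomes, let
$$U_r=\{w_0\geq m_r(w_1,w_2)\}\quad(r\geq1),\qquad L_r=\{w_0\leq m_r(w_1,w_2)\}\quad(r\leq1).$$
Then $U_r$ is $s$-stable exactly when $s\leq r$, and $L_r$ is $s$-stable exactly when $s\geq r$. Sufficiency follows from (2). For necessity, apply $m_s$ to $(m_r(1,2),1,2)$ and $(m_r(1,2),2,1)$.

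**Lemma 4.** *Let $K$ be solid and let $z\notin K$ be positive. After a common rescaling of $K$ and $z$, there are probability vectors $\mu,\nu$ with disjoint supports such that $\mu\cdot z<\nu\cdot z$ and:*

1. *$M_r^\mu\geq M_r^\nu$ on $K$, for every finite $r$ for which $K$ is $r$-stable;*
2. *$\nu$ is a point mass if $K$ is $\infty$-stable, and $\mu$ is a point mass if $K$ is $(-\infty)$-stable.*

**Proof.** The boundary points of $K$ on open segments from $z$ to the interior of $K$ are positive, and they form a non-empty relatively open part of the boundary. Points with a unique supporting hyperplane are dense in the boundary [16, Section 2.2], so we can choose one in this part. Rescale it to $\mathbf 1$. The supporting gamble $g\in K^*$ satisfies $g\cdot\mathbf 1=0$ and $g\cdot z<0$. Normalize it as $g=\mu-\nu$.

For part 1, let $w\in K$ be positive and $u=\varphi_r(w)$. Then $g\cdot\psi_r(tu)\geq0$ for $t\in[0,1]$. Differentiating at 0 gives $\mu\cdot u\geq\nu\cdot u$, which is the claim for $w$. It extends to $K$ by continuity.

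For part 2, the closure of the increasing union $\bigcup_{t>0}t(K-\mathbf 1)$ is the half-space $\{u:g\cdot u\geq0\}$. If $K$ is stable under maxima, so is this half-space. Suppose that $g_x,g_y<0$ with $x\neq y$. Then $u=I_x/g_x-I_y/g_y$ and $-u$ lie in the half-space, but $g\cdot\max(u,-u)=-2$, a contradiction. Minima are treated in the same way. $\square$

The next proposition is known in the polyhedral case [9,10].

**Proposition 1.** *A model is $\infty$-stable if and only if it is single-loss, and $(-\infty)$-stable if and only if it is single-gain. It has both properties if and only if it is pairwise.*

**Proof.** An inequality $cw_y\leq\sum_xa_xw_x$ with non-negative coefficients is preserved by maxima, and the reverse inequality by minima. For the converses, let $K$ be solid. Lemma 4 with $r=1$ separates every positive $z\notin K$ from $K$ by a gamble of the required type. The model determined by these gambles contains $K$ and has the same positive vectors, so it equals $K$. For general $K$, intersect its solid approximations and add the gambles $-I_x$ for $x$ outside the support. $\square$

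## 4. Classification of closed calculi

### 4.1. What an unstable model generates

The central step is to show that any failure of $r$-stability, however slight and in whatever dimension, generates all of $U_r$ or $L_r$. We first locate the failure at one boundary point. The argument is a version of the usual proof that convexity is a local property of the boundary (compare [17, Section 2.1]).

**Lemma 5.** *Let $r$ be finite, and let $K$ be solid and not $r$-stable. After rescaling $K$, there are $g\in K^*$, $v\in\mathbb R^X$ and $\tau_0>0$ such that*
$$\psi_r(\tau v)\in K\ \text{ for }|\tau|\leq\tau_0,\qquad g\cdot\mathbf 1=g\cdot v=0,\qquad(1-r)\,g\cdot v^2>0.$$

**Proof.** The set $\Omega=\varphi_r(\operatorname{int}K)$ is open, connected and not convex. It lies in the convex domain $O$ of $\psi_r$. Choose $a,c\in\Omega$ with $[a,c]\not\subseteq\Omega$, and a path $(c_\theta)_{\theta\in[0,1]}$ from $a$ to $c$ in $\Omega$. Take $\varepsilon>0$ such that the closed $2\varepsilon$-neighbourhood of the path lies in $\Omega$. Consider the compact subsets of $O$
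$$E_\theta=\{(1-t)a+tc_\theta+\varepsilon(1+t^2)e:\ 0\leq t\leq1,\ \|e\|\leq1\}.$$
We have $E_0\subseteq\Omega$ and $E_1\not\subseteq\Omega$. Let $\theta>0$ be the first value at which inclusion fails. Then $E_\theta\subseteq\overline\Omega$, so $\psi_r(E_\theta)\subseteq K$. Moreover, $E_\theta$ contains a point $u\notin\Omega$, with parameters $t_0$ and $e_0$. The balls at both ends lie in $\Omega$, so $0<t_0<1$.

Put $d=c_\theta-a+2\varepsilon t_0e_0$. For $t=t_0+\tau$,
$$u+\tau d=(1-t)a+tc_\theta+\varepsilon(1+t^2-\tau^2)e_0.$$
Thus, for small $|\tau|$, the ball with centre $u+\tau d$ and radius $\varepsilon\tau^2$ lies in $E_\theta$.

Rescale the boundary point $\psi_r(u)$ to $\mathbf 1$. In the coordinates $\varphi_r$, this is an invertible affine map sending $u$ to 0. So there are $v$ and $\varepsilon'>0$ such that $\psi_r(\tau v+\varepsilon'\tau^2e)\in K$ for small $|\tau|$ and all $\|e\|\leq1$. Let $g\in K^*$ be a unit gamble with $g\cdot\mathbf 1=0$. Taking $e=-g$ and using (1),
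$$0\leq\tau\,g\cdot v+\tau^2\big(\tfrac12(1-r)\,g\cdot v^2-\varepsilon'\big)+O(\tau^3).$$
This holds for both signs of $\tau$, and the claims follow. $\square$

We now place copies of $K$ along a line, where together they act as a second derivative.

**Proposition 2.** *Let $r$ be finite, and let $\mathcal C$ be a closed calculus with a member that is not $r$-stable. If $r>1$, then $\mathcal C$ contains $\{w_0\geq M_r^\mu(w_1,\dots,w_k)\}$ for all $k$ and $\mu$. If $r<1$, it contains the models given by the reverse inequalities.*

**Proof.** Clearly $\mathcal C\neq\mathcal B$. Passing to a solid approximation and rescaling, we get $K\in\mathcal C$ and $g,v,\tau_0$ as in Lemma 5.

*Step 1: an infinite system.* Fix $R\geq1$. Let $\mathcal A$ be the set of positive functions $a$ on $[0,1]$ such that $\varphi_r\circ a$ is affine and $R^{-1}\leq a(1)/a(0)\leq R$. There is $\Lambda>0$ with $|a'/a|\leq\Lambda$ for all $a\in\mathcal A$. A direct computation gives
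$$a(s+t)=a(s)\,\psi_r\big(t\,a'(s)/a(s)\big).\tag{3}$$
Consider the following conditions on unknowns $w(s)\geq0$, $s\in[0,1]$:
$$w(s)\leq e^{\Lambda|s-t|}w(t),\qquad\big(w(s+hv_x)\big)_{x\in X}\in K.\tag{4}$$
The first is imposed for all $s,t$. The second is imposed for all $s\in[0,1]$ and $0<h\leq\tau_0/\Lambda$ for which the arguments lie in $[0,1]$. By (3), every $a\in\mathcal A$ is a solution.

Every solution is continuous and satisfies $\sum_xg_xw(s+hv_x)\geq0$. Let $\tilde w$ be its convolution with a smooth probability density supported in $[-\eta,\eta]$. For $s\in(\eta,1-\eta)$ and small $h$,
$$0\leq\sum_xg_x\tilde w(s+hv_x)=\tfrac12h^2(g\cdot v^2)\,\tilde w''(s)+o(h^2).$$
Hence $(1-r)\tilde w''\geq0$. Letting $\eta\to0$, every solution is concave if $r>1$, and convex if $r<1$.

*Step 2: a finite subsystem.* Assume $r>1$, and fix $\lambda\in(0,1)$ and $c\in(0,1)$. By concavity, no solution has $w(0)=w(1)=1$ and $w(\lambda)\leq c$. The product $[e^{-\Lambda},e^\Lambda]^{[0,1]}$ is compact. So there is a finite set $F\supseteq\{0,\lambda,1\}$ such that the finitely many conditions (4) involving only unknowns in $F$ already exclude these values.

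Let $T$ consist of the $(y_0,y_1,y_2)$ for which this subsystem has a solution with
$$w(0)=y_1,\qquad w(1)=y_2,\qquad w(\lambda)\leq y_0.$$
The first condition in (4) makes $T$ closed, so $T\in\mathcal C$. It omits $(c,1,1)$. As the functions in $\mathcal A$ are solutions, it contains every $y\in B_R$ with
$$y_0\geq M_r^{(1-\lambda,\lambda)}(y_1,y_2).\tag{5}$$

*Step 3: the model $U_r$.* Let $z\notin U_r$ be positive. Rescale by $w_1=z_1y_1$, $w_2=z_2y_2$ and $w_0=m_r(z_1,z_2)y_0$. This turns $U_r$ into (5) with $\lambda=z_2^r/(z_1^r+z_2^r)$, and turns $z$ into $(c,1,1)$ with $c<1$. Since $R$ was arbitrary, Step 2 and Lemma 2 give $U_r\in\mathcal C$.

For $r<1$, take $c>1$, use convexity, and reverse the inequalities involving $w(\lambda)$ or $y_0$. This gives $L_r\in\mathcal C$.

*Step 4: general weights.* A binary tree of conditions $U_r$, with some leaves identified, defines $w_0\geq M_r^{\mu'}(w)$ for any dyadic weights $\mu'$. For general $\mu$, apply Lemma 2 with the models $(1+\varepsilon)w_0\geq M_r^{\mu'}(w)$, taking $\varepsilon$ small and then $\mu'$ close to $\mu$. The case of $L_r$ is symmetric. $\square$

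### 4.2. The interval of a calculus

Let $\operatorname{Ex}(\mathcal C)$ be the set of $r\in[-\infty,\infty]$ such that every member of $\mathcal C$ is $r$-stable. For $-\infty\leq q\leq1\leq p\leq\infty$, let $\mathcal S[q,p]$ be the closed calculus of the models that are $r$-stable for all $r\in[q,p]$. It contains $U_p$ and $L_q$, so $\operatorname{Ex}(\mathcal S[q,p])=[q,p]$ by Example 1.

**Theorem 1.** *Let $\mathcal C\neq\mathcal B$ be a closed calculus.*

1. *$\operatorname{Ex}(\mathcal C)$ is an interval $[q,p]$ with $q\leq1\leq p$.*
2. *$\mathcal C$ and $\mathcal S[q,p]$ have the same members on at most three outcomes.*
3. *If $q=-\infty$, or $p=\infty$, or $q=p=1$, then $\mathcal C=\mathcal S[q,p]$.*

**Proof.** The set $\operatorname{Ex}(\mathcal C)$ contains 1, and it is closed because $m_r$ is continuous in $r$. If it omits a finite $r>1$, then $U_r\in\mathcal C$ by Proposition 2, so it omits every $s>r$ by Example 1. The same reasoning applies below 1. This proves part 1.

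All the models $\{w_0\geq M_p^\nu(w)\}$ belong to $\mathcal C$. For $p=\infty$ they are pairwise, and otherwise they are limits, as $r\downarrow p$, of the models in Proposition 2. The same holds for $\{w_0\leq M_q^\mu(w)\}$. Eliminating $w_0$, we obtain
$$T_{\mu,\nu}=\{w:M_q^\mu(w)\geq M_p^\nu(w)\}\in\mathcal C.$$

By definition, $\mathcal C\subseteq\mathcal S[q,p]$. Conversely, take $K\in\mathcal S[q,p]$ under the hypotheses of part 2 or part 3. We may assume that $K$ is solid. Given a positive $z\notin K$, rescale and choose $\mu,\nu$ by Lemma 4. Then $z\notin T_{\mu,\nu}$, because
$$M_q^\mu(z)\leq\mu\cdot z<\nu\cdot z\leq M_p^\nu(z).$$
By Lemma 2, it remains to show that $K\subseteq T_{\mu,\nu}$. This follows from Lemma 4(1) in each of these cases:

- $q=p=1$, or both $\mu$ and $\nu$ are point masses (use $r=1$);
- $\mu$ is a point mass and $p$ is finite (use $r=p$);
- $\nu$ is a point mass and $q$ is finite (use $r=q$).

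If $p=\infty$ or $q=-\infty$, Lemma 4(2) puts us in one of these cases. If both are finite and $|X|\leq3$, then one of the two disjoint supports is a singleton, and again one of the cases applies. $\square$

By Proposition 1 and Theorem 1, the classes $\mathcal S[-\infty,\infty]$, $\mathcal S[-\infty,1]$ and $\mathcal S[1,\infty]$ consist of the pairwise, the single-gain and the single-loss models, respectively. The class $\mathcal S[1,1]$ contains all models. So a family generates every credal set, allowing limits, exactly when the arithmetic mean is the only power mean that preserves all its members.

### 4.3. Bounded intervals

The restrictions in parts 2 and 3 of Theorem 1 cannot be weakened.

**Theorem 2.** *Let $-\infty<q\leq1\leq p<\infty$ with $q<p$. There are continuum many closed calculi with interval $[q,p]$, any two of which differ on four outcomes.*

**Proof.** For $\theta\in[q,p]$, let $f_\theta(a,b)$ be $m_\theta(a,b)$ if $a\geq b$, and $m_q(a,b)$ if $a\leq b$. Let $\mathcal C_\theta$ be the closed calculus of the $f_\theta$-stable members of $\mathcal S[q,p]$.

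The two pieces of $f_\theta$ agree to first order on the diagonal. By (2), each piece is concave when its arguments and its value are written in the coordinate $\varphi_p$, and convex in the coordinate $\varphi_q$. Hence the same is true of $f_\theta$. It follows that $U_p$ and $L_q$ are $f_\theta$-stable, so $\operatorname{Ex}(\mathcal C_\theta)=[q,p]$. Given $\theta<\theta'$, we construct a model in $\mathcal C_\theta\setminus\mathcal C_{\theta'}$.

*Construction.* Let $g=(-1,3,-3,1)$, and let $V\subset\mathbb R^4$ be the plane of arithmetic progressions. Then $g\cdot d=g\cdot d^2=0$ for $d\in V$. Put $d_+=\max(d,0)$ and
$$Z=\{d:\min_id_i\leq0\leq\max_id_i\},\qquad h_\theta(d)=qd^2+(\theta-q)d_+^2.$$
Let $\gamma$ be the maximum of $-g\cdot d_+^2$ over the $d\in V\cap Z$ with $|d_2-d_1|=1$, and let $d^*$ attain it. The vector $(1,0,-1,-2)$ shows that $\gamma>0$, so $d^*$ has coordinates of both signs. Choose $\eta$ with $(\theta-q)\gamma<\eta<(\theta'-q)\gamma$, and define the quadratic form
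$$Q(d)=\eta(d_2-d_1)^2+N\operatorname{dist}(d,V)^2.$$
For $N$ large enough, there is $c>0$ such that, for all $d\in Z$ and $r\in[q,p]$,
$$Q(d)+g\cdot h_\theta(d)\geq c\|d\|^2,\qquad Q(d)+r\,g\cdot d^2\geq c\|d\|^2.\tag{6}$$
Indeed, both left-hand sides are positive on the unit vectors of $V\cap Z$, and hence uniformly positive near them. On the other unit vectors of $Z$, the term in $N$ dominates.

The function $\Phi(u)=g\cdot u-Q(u)/2$ is unchanged by adding a constant to $u$. For $R>1$, define the closed cone
$$K=\{0\}\cup\{w\in B_R\setminus\{0\}:\Phi(\log w)\geq0\}.$$
Let $e^u,e^{u'}\in B_R$ with $d=u-u'\in Z$, so that $\|d\|_\infty\leq2\log R$. Let $(f,h(d))$ be one of $(m_r,rd^2)$, $(f_\theta,h_\theta(d))$ and $(f_{\theta'},h_{\theta'}(d))$. Then
$$\log f(e^u,e^{u'})=\tfrac12(u+u')+\tfrac18h(d)+O(\|d\|^4).$$
The gradient of $Q$ at $(u+u')/2$ is $O(\log R)$. Therefore, uniformly for $r\in[q,p]$ and $R\leq2$,
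$$\Phi\big(\log f(e^u,e^{u'})\big)=\tfrac12\big(\Phi(u)+\Phi(u')\big)+\tfrac18\big(Q(d)+g\cdot h(d)\big)+O(\|d\|^2\log R).\tag{7}$$

*Membership in $\mathcal C_\theta$.* Take $R$ close to 1. By (6) and (7), if $e^u,e^{u'}\in K$ and $d\in Z$, then their images under $f_\theta$ and under every $m_r$, $r\in[q,p]$, lie in $K$. In particular, the closed section $K\cap\{w_1=1\}$ is stable under $m_r$, and hence under all weighted means of order $r$. Now $m_r(sw,tw')$, for $s,t\geq0$, is a non-negative multiple of such a weighted mean of $w$ and $w'$. So $K$ is $r$-stable for all $r\in[q,p]$, and the case $r=1$ shows that it is a model. If $d\notin Z$, then $f_\theta$ acts on the pair as $m_\theta$ or as $m_q$. Thus $K\in\mathcal C_\theta$.

*Non-membership in $\mathcal C_{\theta'}$.* As $g\cdot d^*=0$, the implicit function theorem gives $u=td^*+O(t^2)$ with $\Phi(u)=0$. For small $t>0$, we have $u\in Z$ and $e^u,\mathbf 1\in K$. Apply (7) with $u'=0$, using a ratio bound whose logarithm is $O(t)$:
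$$\Phi\big(\log f_{\theta'}(e^u,\mathbf 1)\big)=\tfrac18t^2\big(\eta-(\theta'-q)\gamma\big)+O(t^3)<0.$$
Hence $K\notin\mathcal C_{\theta'}$. $\square$

## 5. The size of a representation

For a class of models, let $\operatorname{Ent}_n(\varepsilon)$ be the binary logarithm of the least number of closed Hausdorff balls of radius $\varepsilon$ that cover its credal sets on $n$ outcomes. This metric entropy is the number of bits that the best encoding needs to describe a member to accuracy $\varepsilon$.

We use Bronshtein's theorem [18]: for $d\geq2$, the compact convex subsets of a ball in $\mathbb R^d$ have metric entropy $\Theta(\varepsilon^{-(d-1)/2})$. For all the credal sets on $n\geq3$ outcomes, this gives $\Theta(\varepsilon^{-(n-2)/2})$.

**Theorem 3.** *Let $\mathcal C$ be a calculus, not necessarily closed.*

1. *If every member is pairwise, then $\operatorname{Ent}_n(\varepsilon)=O(\log(1/\varepsilon))$ for every $n$.*
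2. *Otherwise, $\operatorname{Ent}_n(\varepsilon)=\Theta(\varepsilon^{-(n-2)/2})$ for every $n\geq3$.*

*Here $\varepsilon\to0$, and the constants may depend on $n$ and $\mathcal C$.*

**Proof.** A pairwise model is determined by at most $n^2$ gambles, so the number of extreme points of its credal set is bounded in terms of $n$. Rounding these points proves part 1.

In part 2, the upper bound is Bronshtein's. For the lower bound, we can replace $\mathcal C$ by $\overline{\mathcal C}$, which has the same entropy and is a closed calculus by Lemma 3. By Proposition 1, its interval is not $[-\infty,\infty]$. So it omits a finite $r$ with $r>1$ or $r<0$.

Use the coordinates $y_i=(w_i/w_0)^r$, $1\leq i\leq n-1$. The box $Y=[1/(2\sqrt n),2]^{n-1}$ is a positive pairwise model. For either sign of $r$, Proposition 2 and rescaling show that $\{y\in Y:a\cdot y\leq1\}$ belongs to $\overline{\mathcal C}$ for every positive vector $a$.

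We finish with the standard construction by caps [18,19]. The interior of $Y$ meets the unit sphere. So $Y$ contains at least $c\varepsilon^{-(n-2)/2}$ unit vectors $a_j$ at mutual distances at least $2\sqrt\varepsilon$, for some $c>0$. They satisfy $a_j\cdot a_k\leq1-2\varepsilon$ for $j\neq k$. For each set $J$ of indices, consider the member
$$Y_J=\{y\in Y:a_j\cdot y\leq1-\varepsilon\ \ \forall j\in J\}.$$
It contains $a_k$ if $k\notin J$, and it is at distance at least $\varepsilon$ from $a_k$ if $k\in J$. Thus different sets $J$ give members at Hausdorff distance at least $\varepsilon$. The map from $Y$ to the probability simplex is bi-Lipschitz onto its image, and the bound follows. $\square$

**Corollary 1.** *For a calculus $\mathcal C$, the following are equivalent:*

1. *Every member is pairwise.*
2. *Every member on three outcomes is pairwise.*
3. *The credal sets on three outcomes have a bounded number of extreme points.*
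4. *For some $k$, every member is determined by gambles with at most $k$ non-zero coordinates.*

**Proof.** The implications $1\Rightarrow2\Rightarrow3$ and $1\Rightarrow4$ are clear. Condition 3 gives $\operatorname{Ent}_3(\varepsilon)=O(\log(1/\varepsilon))$, so it implies 1 by Theorem 3.

Suppose that 4 holds and 1 fails. As above, $\overline{\mathcal C}$ contains a model $K$ comparing $w_0$ with an equally weighted power mean, of finite order, of $w_1,\dots,w_k$. Take $z_m\notin K$ with $z_m\to\mathbf 1$, and $K_m\in\mathcal C$ with $K_m\to K$ and $z_m\notin K_m$. There are unit gambles $g_m\in K_m^*$ with at most $k$ non-zero coordinates and $g_m\cdot z_m<0$. A limit point of these gambles supports $K$ at $\mathbf 1$. But the only unit supporting gamble there has $k+1$ non-zero coordinates. $\square$

Theorem 3 also holds in the setting of coherent sets of desirable gambles used in [4]. In the next statement, conditioning, natural extension and avoiding sure loss have the meanings given there, and gambles are extended by zero to larger sets of outcomes.

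**Proposition 3.** *Let $\mathfrak D$ be a class of coherent sets of desirable gambles on finite sets, containing the natural extension of every pairwise specification that avoids sure loss. Suppose that $\mathfrak D$ is closed under relabelling, conditioning, and the natural extension of the union of two members when that union avoids sure loss. Then the alternatives of Theorem 3 hold for the models determined by its members.*

**Proof.** Only the lower bound needs a new argument. Write $K(D)$ for the model determined by $D$. If $H$ has positive lower probability, then $I_H$ is interior to $D$, and therefore $K(D_H)=K(D)|H$. In particular, we can restrict any member to the support of its model.

Call $D$ *strict* if $g\cdot w>0$ for all $g\in D$ and all positive $w\in K(D)$. Every member with full support can be replaced by a strict member with the same model. To see this, link each outcome $x$ to a copy $x'$ by the specification $t(x,x')=t(x',x)=1^-$. Every gamble in the natural extension of these links has positive product with $(w,w)$, for positive $w$. So the union with $D$ avoids sure loss. A gamble of the resulting natural extension that vanishes on the original outcomes must include a non-zero summand from the natural extension of the links. Conditioning on the copies therefore gives a strict member with model $K(D)$.

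Two strict members avoid sure loss together if the combination of their models contains a positive vector. Hence the positive models $K(D)$ are closed under non-null combinations on overlapping sets. They are also closed under conditioning.

Let $\mathcal C$ consist of the combinations, on disjoint sets, of these positive models and of null models. This is a calculus: when two members are combined, each connected group of overlapping blocks gives a positive or a null model. If some $K(D)$ is not pairwise, we may assume that it has full support. Then $K(D)\cap B_R\in\mathcal C$ is not pairwise for large $R$, and Theorem 3(2) applies to $\mathcal C$. By Lemma 3, the non-null members of $\mathcal C$ are limits of positive members, and these are models of members of $\mathfrak D$. $\square$

## 6. Finite assessments and distortion models

Finite sets of assessments give polyhedral models, and both operations preserve polyhedrality. In this case the classification is finite and needs no limits.

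**Theorem 4.** *Let $\mathcal C$ be a calculus of polyhedral models. Its positive members are exactly the positive polyhedral models of one of the following five kinds, and each kind occurs:*

1. *precise;*
2. *pairwise;*
3. *single-gain;*
4. *single-loss;*
5. *arbitrary.*

**Proof.** The calculus $\mathcal B$ gives the first case, so let $\mathcal C\neq\mathcal B$. We claim that, if some member is not single-loss, then $U_1\cap B_R\in\mathcal C$ for every $R$.

By Proposition 1, we can take this member $K$ to be solid. One of its facets is given by a gamble $g$ with at least two negative coordinates. That facet is not contained in a coordinate hyperplane, so after rescaling it has $\mathbf 1$ in its relative interior. Near $\mathbf 1$, the model coincides with the half-space $g\cdot w\geq0$. Identify the variables with $g_x\geq0$ with $w_0$, one of the others with $w_1$, and the rest with $w_2$. For some $\rho>1$ and $\lambda\in(0,1)$, we obtain
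$$T=\{w\in B_\rho:w_0\geq(1-\lambda)w_1+\lambda w_2\}\in\mathcal C.$$

Take points $0=s_0<\dots<s_{4N}=1$ whose gaps alternate between $\lambda/(2N)$ and $(1-\lambda)/(2N)$, so that $s_{2N}=1/2$. Each inner point is the average of its two neighbours with weights $1-\lambda$ and $\lambda$, in one of the two orders. Impose $T$ on the corresponding triples of unknowns $w(s_i)$, and add
$$y\in B_R,\qquad w(0)=y_1,\qquad w(1)=y_2,\qquad w(1/2)\leq y_0\leq Rw(1/2).$$
The piecewise linear interpolation of any solution is concave, so $y\in U_1$. Conversely, for $N$ large in terms of $R$ and $\rho$, every $y\in U_1\cap B_R$ extends to a solution by affine interpolation between $y_1$ and $y_2$. This proves the claim. Symmetrically, if some member is not single-gain, then $L_1\cap B_R\in\mathcal C$ for every $R$.

Now use partial sums as auxiliary variables. Their ratios are bounded on $B_R$, so the models $U_1\cap B_{R'}$ define $\{w\in B_R:g\cdot w\geq0\}$ for every single-gain gamble $g$. Likewise, the models $L_1\cap B_{R'}$ give the single-loss gambles. Together they give any gamble, by writing $\sum a_xw_x\geq y\geq\sum b_xw_x$.

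A polyhedral single-gain model is determined by finitely many single-gain gambles, because the gambles of $K^*$ that are non-positive outside a given outcome form a polyhedral cone. The same holds for single-loss models. Hence, by Lemma 1 and Proposition 1, we are in case 2, 3, 4 or 5 according as $\operatorname{Ex}(\mathcal C)$ contains both of $\pm\infty$, only $-\infty$, only $\infty$, or neither.

These cases are realized by the polyhedral members of $\mathcal S[-\infty,\infty]$, $\mathcal S[-\infty,1]$, $\mathcal S[1,\infty]$ and $\mathcal S[1,1]$. The models $B_2$, $U_1\cap B_2$ and $L_1\cap B_2$ distinguish the five kinds. $\square$

**Example 2.** Let $P_0$ be a positive probability on at least three outcomes, and let $0<\delta<1$ satisfy $(1+\delta)P_0(x)<1$ for all $x$. Consider the three classical distortion models [1,3].

- The constant odds ratio model is the discounting of $P_0$. It is pairwise and not in $\mathcal B$, so the calculus that it generates is of the second kind.
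- The linear-vacuous model has the facets $I_x-(1-\delta)P_0(x)$. These gambles are single-gain and not single-loss, so it generates the third kind.
- The pari-mutuel model has the non-trivial facets $(1+\delta)P_0(x)-I_x$, and it generates the fourth kind.

Thus one linear-vacuous model and one pari-mutuel model, however small $\delta$ is, together generate every positive polyhedral model.

Two remarks complete the picture. First, Moral [4] relates the natural extension of pairwise gambles to generalized maximum flow, whereas polyhedral single-gain models already encode general linear feasibility. Given non-negative matrices $A$ and $A'$, impose $y_j\geq(Aw)_j$ and $y_j\geq(A'w)_j$ for all $j$. The gamble given by the linear form $\sum_j\big(2y_j-(Aw)_j-(A'w)_j\big)$ has lower prevision zero exactly when $(A-A')w=0$ has a non-zero solution $w\geq0$. Reversing the inequalities and the sign of the gamble gives the same statement for single-loss models.

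Second, marginalization could not usefully be added to C1–C4. Every polytope of probabilities is a marginal of a member of $\mathcal B$, with one block for each extreme point. So a calculus that is closed under marginalization contains all polyhedral models.

## 7. Conclusions and future work

On finite spaces, pairwise comparisons form the largest calculus whose metric entropy has smaller order than that of all credal sets. Adding any other credal set, or allowing gambles on three outcomes, is enough to lose this advantage. The larger calculi are nevertheless highly structured. The closed ones are governed by two power mean exponents, and finite assessments lead to only five classes of positive models.

Three questions remain open. Theorem 2 shows that a bounded non-degenerate interval belongs to continuum many closed calculi, but it does not list them. Theorem 4 does not describe the members with zero lower probabilities, and Proposition 3 does not distinguish sets of desirable gambles with the same credal set, so a finer classification should be possible at the boundary. Finally, we have not considered infinite spaces, where pairwise gambles can leave the credal set very imprecise [4].
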